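# On the Capacity of Joint Time and Concentration Modulation with Intersymbol Interference and a Limited Burst Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A molecular transmitter can encode information in the time of a burst, in its size, or in both. This paper determines what each choice is worth on the free diffusion channel with Poisson reception and full intersymbol interference. Release times are continuous, and the transmitter has average budgets of $P$ molecules and $r$ bursts per second. For a fixed Lévy parameter $c$, fixed background noise and large $P$, the capacities of joint time and concentration (JTAC), concentration based (CB) and timing based (TB) modulation all have the form
$$B\log\frac{\kappa P}{B}-\frac43\sqrt{2\pi c}\,B^{3/2}+O\big(\sqrt r\,(\log\log P)^3\big).$$
Here $(B,\kappa)$ equals $(r,\frac12)$, $(\frac r2,\frac e{4\pi})$ and $(\frac r2,\frac1{2e^2})$, respectively. The formula holds for $1\le r\le r^*$ with JTAC and for $1\le r\le(2-\delta)r^*$ with CB and TB, where $\delta>0$ is fixed and $r^*\sim(\log P)^2/(8\pi c)$ is explicit. Thus, for $(\log\log P)^6\ll r\le(1-\delta)r^*$, CB and TB at twice the burst rate still need $2\pi/e$ and $e^2$ times as many molecules as JTAC. At $r=r^*$, JTAC attains the capacity with arbitrary release waveforms, up to the same error. The achieving release times follow the circular symplectic ensemble for JTAC and the circular orthogonal ensemble for TB.

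## I. Introduction

In diffusion based molecular communication, released molecules reach the receiver after long random delays. Successive releases therefore overlap, and this intersymbol interference (ISI) is a main obstacle to computing capacity [2]. With one type of molecule, the transmitter controls two things: how many molecules it releases, and when.

For concentration based (CB) modulation, Aminian et al. [3] gave computable multi-letter bounds for Poisson channels with finite memory, and an upper bound suited to weak signals. Pierobon and Akyildiz [4] studied channel memory and molecular noise for a different receiver model.

For timing based (TB) modulation, Farsad et al. [5] bounded the capacity when a finite particle lifetime removes the ISI. They also obtained rates that grow polylogarithmically with the number of particles. Rose and Mian [6] derived bounds for identical tokens that may arrive out of order.

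Mirkarimi, Mirmohseni and Nasiri-Kenari [1] introduced joint time and concentration (JTAC) modulation and asked how much it improves on CB and TB. They studied an ISI-free channel, reported numerical gains that saturate as the time grids are refined, and left ISI for future work. Gursoy, Seo and Mitra [7] independently proposed a hybrid format and analyzed its error probability under ISI. We know of no matching capacity bounds that compare the three formats on the diffusion channel with ISI.

Such a comparison must count release events, because CB on an arbitrarily fine grid can imitate any waveform. We therefore limit both the molecule rate $P$ and the burst rate $r$. Our results are as follows.

1) We prove closed form lower bounds for JTAC, CB and TB, valid for every $P$ and $r$ (Theorem 1).

2) For large $P$, we prove upper bounds that match them within $O(\sqrt r(\log\log P)^3)$ nats per second (Theorem 2). They cover $1\le r\le r^*$ for JTAC and $1\le r\le(2-\delta)r^*$ for CB and TB, where $r^*$ is an explicit saturation rate. The error is $o(1)$ nats per burst when $r\gg(\log\log P)^6$. This identifies the molecule savings $2\pi/e$ and $e^2$ of joint modulation (Corollary 1).

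3) We show that no release waveform beats JTAC at burst rate $r^*$ by more than this error. We also find the limiting saturation curve of each format as $P\to\infty$ (Corollary 2).

Several ingredients come from elsewhere. The count of two degrees of freedom per pulse is familiar from sampling theory [8], and circular versions of ISI channels are classical [9]. Bounding a rate by the entropy that random transition times induce on linear measurements goes back to Ozarow, Wyner and Ziv [10]. Mahvari, Kramer and Shamai [11] recently optimized such entropies for bandlimited Gaussian channels. Our JTAC input is the random measure of Killip and Nenciu [12], and the volume behind our TB constant appears in [13].

The main new step is the converse. Like the asymptotics of Clarke and Barron [14], it compares a signal volume with a noise volume. Here, however, the dimension grows, the noise depends on the signal, and bursts may cluster so that the signal manifold degenerates.

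Section II gives the model. Sections III and IV give the lower and upper bounds. Section V evaluates the formulas, and Section VI concludes. The longer proofs are in the appendices.

**Notation:** Logarithms are natural. $H$ denotes entropy and $h$ differential entropy, with $\mathbb C$ identified with $\mathbb R^2$. For angles $\theta_1,\dots,\theta_n$, we write $\Delta(\theta)=\prod_{i<l}(e^{\mathrm i\theta_l}-e^{\mathrm i\theta_i})$. Brackets $\langle\cdot\rangle$ denote the average over independent uniform angles.

## II. System Model

*Transmitter:* A codeword of duration $\tau$ is a nonnegative measure $\mu$ on $[0,\tau)$ with total mass at most $P\tau$. Under a burst rate limit $r$, it has the form $\mu=\sum_{i=1}^kx_i\delta_{t_i}$ with $k\le r\tau$. The three formats are:

- **JTAC:** the times $t_i$ and the sizes $x_i$ are both free.
- **CB:** the times lie in a set of at most $r\tau$ points common to all codewords. This schedule need not be periodic.
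- **TB:** all bursts have one size, common to all codewords. Coincident bursts are counted separately.

*Receiver:* Molecules have independent delays with the Lévy density
$$f(t)=\sqrt{\frac c{2\pi t^3}}\;e^{-c/(2t)},\qquad t>0,\tag{1}$$
where $c$ is the squared distance divided by twice the diffusion coefficient. The receiver observes on $[0,\tau)$ a Poisson process with intensity $\lambda_0+\mu*f$. The constant $\lambda_0\ge0$ is the background rate.

Let $C_{\rm J}(P,r)$, $C_{\rm C}(P,r)$ and $C_{\rm T}(P,r)$ be the capacities of the three formats, in nats per second, under vanishing average error probability. Let $C(P)$ be the capacity when arbitrary nonnegative measures are allowed.

*Remark 1:* The delay law and the Poisson reception law are those of [1]. Unlike [1], we have no guard interval and no removal of late molecules. Release times are continuous, and both budgets are averages over a codeword.

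The Laplace transform of $f$ is $e^{-\sqrt{2cs}}$. For an interval $[0,T)$, put $\omega_j=2\pi j/T$, $\hat\mu_j=\int e^{-\mathrm i\omega_jt}d\mu$ and $\hat f_j=\int_0^\infty e^{-\mathrm i\omega_jt}f(t)\,dt$. With $a=\frac43\sqrt{2\pi c}$, we have
$$|\hat f_j|=e^{-\sqrt{c|\omega_j|}},\qquad\sum_{|j|\le N}\log|\hat f_j|=-aT(N/T)^{3/2}+O\big(\sqrt{N/T}\big).\tag{2}$$

All our bounds use the function
$$R_\kappa(P,B)=B\log\frac{\kappa P}B-aB^{3/2},\tag{3}$$
with the parameters in Table I.

**Table I.** Parameters of the three formats.

| Format | $B$ | $\kappa$ |
|---|---|---|
| JTAC | $r$ | $1/2$ |
| CB | $r/2$ | $e/(4\pi)$ |
| TB | $r/2$ | $1/(2e^2)$ |

Let $y>0$ solve $ye^y=\sqrt{\pi cP/e}$. The maximizer $r^*$ of $R_{1/2}(P,\cdot)$ and the maximum value are
$$r^*=\frac{y^2}{2\pi c},\qquad R_{1/2}(P,r^*)=\frac{y^3}{3\pi c}+\frac{y^2}{2\pi c}.\tag{4}$$

## III. Lower Bounds on Channel Capacity

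**Theorem 1.** *For all $P,r,c>0$, all $\lambda_0\ge0$ and each format $\bullet\in\{\mathrm J,\mathrm C,\mathrm T\}$,*
$$C_\bullet(P,r)\ge R_\kappa(P,B)-B\log(1+\lambda_0/P).\tag{5}$$

We first reduce the theorem to an entropy computation, and then carry it out for each format. Codewords consist of frames of length $T=k/r$. Each frame has $k$ bursts and total mass $PT$. Write $\theta_i=2\pi t_i/T$, $w_i=x_i/(PT)$ and $m_j=\sum_iw_ie^{-\mathrm ij\theta_i}$.

**Lemma 1.** *Suppose that, along a sequence $T\to\infty$, random frames satisfy $\mathbb E\,\mu([T-u,T))\le Pu$ for $0\le u\le T$, and*
$$h(m_1,\dots,m_N)\ge N\log\frac{\pi e\kappa}N-o(N),\qquad N/T\to B.\tag{6}$$
*Then codes built from these frames achieve every rate below the right side of (5).*

*Proof.* Send independent frames along the whole time axis. Let $\mathbf Y$ be the vector of counts in $\lceil T^3\rceil$ equal sub-intervals of one frame $\mu$. Let $\mathbf Y^\circ$ count only the background and this frame's own molecules, with arrival times reduced modulo $T$. Then $\mathbf Y^\circ=\mathbf Y-\mathbf A+\mathbf A'$, where $\mathbf A$ counts molecules from earlier frames and $\mathbf A'$ counts this frame's late molecules.

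By stationarity, $\mathbf A$ and $\mathbf A'$ have the same expected total. It is at most $P\int\min(t,T)f(t)\,dt=O(\sqrt T)$. The geometric maximum entropy bound gives each of them entropy $O(\sqrt T\log T)$. Hence $I(\mu;\mathbf Y)\ge I(\mu;\mathbf Y^\circ)-o(T)$.

For $1\le j\le N$, sum $e^{-\mathrm i\omega_jt}$ over the arrivals counted by $\mathbf Y^\circ$. Given $\mu$, this sum has mean $PT\hat f_jm_j$ and variance $(P+\lambda_0)T$. Rounding arrival times to sub-intervals changes it by $O(1/T)$ in root mean square. The Gaussian maximum entropy bound gives, uniformly in $j$,
$$h(m_j\mid\mathbf Y^\circ)\le\log\frac{\pi e(P+\lambda_0)}{P^2T|\hat f_j|^2}+o(1).$$
By (2) and (6), $\liminf I(\mu;\mathbf Y)/T$ is at least the right side of (5).

Now fix $T$ and draw a random code with independent frames. Decode by thresholding the sum over frames of the information density of the pair $(\mu,\mathbf Y)$. The sequence of these pairs is a factor of an i.i.d. sequence. So the average for the true codeword converges to $I(\mu;\mathbf Y)$. For an independent codeword, the exponential of the sum has conditional mean at most one given the output. Markov's inequality and the union bound show that all rates below $I(\mu;\mathbf Y)/T$ are achievable. Finally, the receiver can itself simulate the molecules of the frames before time zero. ∎

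We will use Dyson's integral [12, eq. (1.6)]: for $n$ angles and $\beta>0$,
$$Z_n(\beta):=\langle|\Delta|^\beta\rangle=\frac{\Gamma(1+\beta n/2)}{\Gamma(1+\beta/2)^n}.\tag{7}$$

### A. First lower bound: JTAC

Let $k=N+1$. Draw the angles and the weights, with $\sum w_i=1$, from the density proportional to $|\Delta(\theta)|^4\prod_iw_i$. This law is rotation invariant, so $\mathbb E\mu=P\,dt$.

By [12, Prop. 4.2] with $\beta=4$, the Verblunsky coefficients $\alpha_0,\dots,\alpha_{N-1}$ of $\sum w_i\delta_{\theta_i}$ are independent. The coefficient $\alpha_j$ has density $\frac{b_j}\pi(1-|\alpha|^2)^{b_j-1}$ on the unit disc, where $b_j=2(N-j)$. Therefore
$$\mathbb E\log(1-|\alpha_j|^2)=-\frac1{b_j},\qquad h(\alpha_j)=\log\frac\pi{b_j}+\frac{b_j-1}{b_j}.$$
Verblunsky's formula [15, Sec. 1.5] states that $m_{j+1}-\alpha_j\prod_{i<j}(1-|\alpha_i|^2)$ is a polynomial in the earlier coefficients and their conjugates. The change of variables is thus triangular, and
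$$h(m_1,\dots,m_N)=\sum_{j<N}\Big(h(\alpha_j)-\frac{b_j-2}{b_j}\Big)\ge\log\frac{(\pi/2)^N}{N!}.$$
This is (6) with $\kappa=1/2$ and $B=r$.

### B. Second lower bound: CB

Let $k=2N+1$ and $t_i=(i-1)/r$, and draw $w$ uniformly from the probability simplex. Then $\mathbb E\mu([T-u,T))=P\lfloor ru\rfloor/r\le Pu$. The linear map from $w$ to $(m_0,\operatorname{Re}m_j,\operatorname{Im}m_j)_{1\le j\le N}$ has orthogonal rows, and its determinant has modulus $k^{k/2}2^{-N}$. Hence
$$h(m_1,\dots,m_N)=\log\frac{k^{k/2}}{2^N(2N)!}=N\log\frac{e^2}{4N}+O(\log N).$$
This is (6) with $\kappa=e/(4\pi)$ and $B=r/2$.

### C. Third lower bound: TB

Let $k=2N+1$ and $w_i=1/k$. Draw the angles from the rotation invariant density proportional to $|\Delta(\theta)|$. Put $\vartheta=\sum\theta_i\bmod2\pi$.

The vector $(\vartheta,m_1,\dots,m_N)$ determines the unordered angles. Indeed, Newton's identities give the elementary symmetric functions $e_1,\dots,e_N$ of the points $e^{-\mathrm i\theta_i}$. The others follow from $e_k=e^{-\mathrm i\vartheta}$ and $e_{k-j}=e_k\bar e_j$.

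The Jacobian of this map has modulus $2^{-N}(N!)^2k^{-2N}|\Delta|$. The vector is therefore uniform on its range, and
$$h(m_1,\dots,m_N)\ge\log\frac{(N!)^2(2\pi)^{k-1}Z_k(1)}{2^Nk^{2N}\,k!}=N\log\frac\pi{2eN}+O(\log N).$$
This is (6) with $\kappa=1/(2e^2)$ and $B=r/2$, which completes the proof of Theorem 1. ∎

## IV. Upper Bounds on Channel Capacity

From now on $c$ is fixed and $P$ is large. Put
$$L=\log P,\quad\Lambda=\log L,\quad G=\lceil L^5\rceil,\quad T_0=\lceil L^{10}\rceil,\quad\Pi=L^A.$$
The symbol "poly" denotes a positive quantity at most $L^{O(1)}$, with an exponent independent of $A$. We fix the constant $A$ so large that $\Pi$ dominates each of the finitely many such quantities below.

For a set $\mathcal A$ of measures, let $\mathcal C(\mathcal A)$ be the supremum of $I(\mu;Y)$ over finitely supported laws on $\mathcal A$. Here $Y$ is a Poisson process on the whole half-line with intensity $\lambda=\mu*f$. Revealing the index of a class gives
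$$\mathcal C(\mathcal A_1\cup\dots\cup\mathcal A_n)\le\log n+\max_i\mathcal C(\mathcal A_i).\tag{8}$$

We will cut each codeword into pieces. The first lemma handles edges and exceptional pieces, and the second gives the sharp bound for the rest.

**Lemma 2.** *Let $T\ge1$ be an integer, $S\ge T+1$ and $0<\epsilon\le1$. Let $\mathcal E$ be the union of $[T,\infty)$ and $g$ unit intervals in $[0,T]$. The measures on $[0,T)$ with mass at most $S$ split into $\exp O((g+1)\log^3(S/\epsilon))$ classes, each admitting functions $\lambda^\pm$ with*
$$0\le\lambda^-\le\lambda\le\lambda^+\ \text{ on }\mathcal E,\qquad\int_{\mathcal E}(\lambda^+-\lambda^-)\le\epsilon.$$
*Within a class, $I(\mu;Y|_{\mathcal E})\le\epsilon$. In particular, the set of all these measures has $\mathcal C=O(T\log^3S)$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Let $T$ and $S$ be integers with $3G\le T\le T_0$ and $\Pi^4\le S\le2P^2$. Let $\mathcal A$ be a set of measures on $[0,T)$ with mass in $(S-1,S]$ and with $\mu([0,1))\ge S/(3T_0)$. Let $N_S$ be the largest integer with $S|\hat f_{N_S}|^2\ge\Pi^2$. Then*
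$$\mathcal C(\mathcal A)\le T\,R_\kappa(S/T,b)+O\big(T\sqrt{1+b}\,\Lambda^3+L^8\big),\qquad b=\frac d{2T},\tag{9}$$
*in each of the following cases.*

*(i) $\mathcal A$ consists of JTAC trains with at most $k$ bursts, or CB trains on $k$ given times, or TB trains with exactly $k$ bursts of a given size. Here $d=2k$ for JTAC and $d=k$ otherwise, we assume $d\le2N_S+2$, and $\kappa$ is as in Table I.*

*(ii) $\mathcal A$ is otherwise arbitrary, $d=2N_S+2$ and $\kappa=1/2$.*

*Proof.* See Appendices B and C. ∎

**Theorem 2.** *Fix $c>0$ and $0<\delta<1$. There are constants $K$ and $P_0$ such that, for all $P\ge P_0$ and $\lambda_0\ge0$,*
$$C_\bullet(P,r)\le R_\kappa(P,B)+K\sqrt r\,(\log\log P)^3.\tag{10}$$
*This holds for $1\le r\le r^*$ with JTAC, and for $1\le r\le(2-\delta)r^*$ with CB and TB. Moreover,*
$$C(P)\le R_{1/2}(P,r^*)+K\sqrt{r^*}\,(\log\log P)^3.\tag{11}$$

*Proof.* For (11), take $B=r=r^*$ and $\kappa=1/2$ throughout.

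*Step 1) A tangent plane.* The function $R_\kappa$ is jointly concave. Its tangent plane at $(P,B)$ gives
$$R_\kappa(P',b)\le F(P',b):=\gamma b+B\frac{P'}P+\frac a2B^{3/2},\qquad\gamma=\log\frac{\kappa P}{eB}-\frac{3a}2\sqrt B.\tag{12}$$
In the stated ranges $\gamma\ge0$, so $F\ge0$. For (11), $\gamma=0$.

*Step 2) Blocks and pieces.* Take a code of duration $\tau$ with a uniform message, and divide time into blocks of length $T_0$. Remove the background, let the receiver wait forever, and tell it the block of origin of each molecule. The outputs of different blocks are independent given the codeword. The mutual information is therefore at most the sum of the informations of the blocks.

Call a block heavy if its mass exceeds $P^2$. Label it by the integer $i\ge1$ for which the mass lies in $(2^{i-1}P^2,2^iP^2]$. Given $i$, Lemma 2 bounds its information by $O(T_0(L+i)^3)$, which is $O(T_0L^3\cdot\text{mass}/P^2)$. Heavy blocks thus contribute $O(T_0L^3/P)$ per second.

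Split every other block into unit cells and group these into pieces. The first piece is the maximal initial run of cells of mass at most 1. Each later piece begins at a cell of mass $s>1$. It ends just before the next cell of mass greater than $2s$, or at the end of the block. There are $O(L)$ pieces.

For a piece, let $T$ be its length and $S$ its mass rounded up. Let $d$ be twice its number of bursts for JTAC, its number of scheduled times for CB, its number of bursts for TB, and $\infty$ for (11). Label the block by the endpoints, $S$ and $\min(d,\lceil P\rceil)$ of all its pieces. Including the heavy case, the label has entropy $O(L^2+\mathbb Ei)$, where $i=0$ for a block that is not heavy. This is $O(1)$ per second.

Condition on the label, and reveal the piece of origin of each molecule. It remains to add up $\mathcal C$ over the pieces.

*Step 3) One piece.* We claim that each piece contributes at most
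$$T\,F\Big(\frac ST,\frac d{2T}\Big)+O\big(T\sqrt{1+b}\,\Lambda^3+L^8\big)\tag{13}$$
for some $0\le b\le\min\{d/(2T),O(L^2)\}$, with the convention $0\cdot\infty=0$.

If $S<\Pi^4$ or $T<3G$, Lemma 2 bounds the contribution by $O(T\Lambda^3+L^8)$. This covers the first piece. Every later piece has $S\le2sT_0+1\le3sT_0$, so Lemma 3 applies to those that remain. If $d\le2N_S+2$, use case (i) and (12). If $d>2N_S+2$ and $\kappa=1/2$, use case (ii), (12) and $\gamma\ge0$.

The last possibility is CB or TB with $d>2N_S+2$. Put $P'=S/T$ and $b=(N_S+1)/T$. By case (ii), it suffices to show that $R_{1/2}(P',b)\le F(P',b)$. The definition of $N_S$ gives $\frac{3a}2\sqrt b=\log P'+O(\Lambda)$, so
$$R_{1/2}(P',b)\le\frac a2b^{3/2}+O(b\Lambda)=O(L^3).$$
If $P'\ge L^4P$, then $F\ge L^4/2$ and we are done. Otherwise $\frac{3a}2\sqrt b\le L+O(\Lambda)$. Put $z=3a\sqrt B/(2L)$. Then $z^2\le1-\delta/2$ and $\gamma=L(1-z)-O(\Lambda)$. Hence
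$$\frac{F(P',b)-R_{1/2}(P',b)}b\ge L(1-z)+\frac{Lz^3}3-\frac L3-O(\Lambda)=\frac L3(1-z)^2(2+z)-O(\Lambda)>0.$$

*Step 4) Summation.* For every codeword, $\sum T\le\tau+T_0$ and $\sum S\le P\tau+O(L)\lceil\tau/T_0\rceil$. Under a burst limit, also $\sum d/2\le B\tau$. Since $F$ is affine, the main terms of (13) total at most $F(P,B)+O(1)$ per second as $\tau\to\infty$. Also $F(P,B)=R_\kappa(P,B)$.

By concavity of the square root, the terms $T\sqrt{1+b}\,\Lambda^3$ total $O(\sqrt r\Lambda^3)$ per second. For (11), use instead $b=O(L^2)=O(r^*)$. The terms $L^8$ total $O(L^9/T_0)$ per second. Fano's inequality finishes the proof. ∎

In the two corollaries, $c$, $\lambda_0$ and $\delta$ are fixed and $P\to\infty$.

**Corollary 1.** *For $1\le r\le(1-\delta)r^*$, the three capacities*
$$C_{\rm J}(P,r),\qquad C_{\rm C}\Big(\frac{2\pi}eP,\,2r\Big),\qquad C_{\rm T}(e^2P,\,2r)$$
*differ by $O(\sqrt r(\log\log P)^3)$. If also $r/(\log\log P)^6\to\infty$, no other constants can replace $2\pi/e$ and $e^2$.*

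*Proof.* The three values of (3) coincide. Multiplying the molecule rate by a further constant $x$ changes (3) by $r\log x$. Apply Theorems 1 and 2. ∎

**Corollary 2.** *Both $C(P)$ and $C_{\rm J}(P,r^*)$ equal*
$$\frac{y^3}{3\pi c}+\frac{y^2}{2\pi c}+O\big(\log P\,(\log\log P)^3\big).$$
*Let $\varphi(u)=3u-2u^{3/2}$ for $u\le1$, and $\varphi(u)=1$ for $u\ge1$. For every fixed $u>0$,*
$$\frac{C_{\rm J}(P,ur^*)}{C(P)}\to\varphi(u),\qquad\frac{C_{\rm C}(P,ur^*)}{C(P)}\to\varphi(u/2),\qquad\frac{C_{\rm T}(P,ur^*)}{C(P)}\to\varphi(u/2).$$

*Proof.* Combine (4) with Theorems 1 and 2, using $R_\kappa(P,ur^*)\sim\frac23yr^*\varphi(u)$ for $u\le1$. At and beyond saturation, use monotonicity in $r$ and the bound $C_\bullet\le C(P)$. ∎

## V. Numerical Results

Table II evaluates Theorem 1 at $c=0.1$, one of the values used in [1], with $P=10^6$ and $\lambda_0=0$. Here $r^*\approx30.2$. The entries are achievable rates. We have not computed $K$ or $P_0$, so the table does not certify the gap to capacity at this value of $P$.

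**Table II.** Achievable rates in nats per second.

| $r$ | JTAC | CB | TB |
|---|---|---|---|
| 2 | 21.9 | 11.2 | 10.1 |
| 10 | 74.8 | 41.6 | 35.7 |
| 20 | 108.0 | 66.4 | 54.8 |
| 30 | 118.0 | 82.2 | 64.8 |

At equal budgets with $r=ur^*$, the limiting ratio of the JTAC capacity to the CB or TB capacity is $\varphi(u)/\varphi(u/2)$. It approaches 2 as $u\to0$, is about 1.26 at $u=1$, and equals 1 for $u\ge2$.

## VI. Conclusion

We compared JTAC, CB and TB modulation on the Poisson diffusion channel with full ISI, at large molecule rates. Below saturation, one jointly modulated burst does the work of two bursts in either of the other formats. When $r\gg(\log\log P)^6$, the bounds also identify a further saving of a factor $2\pi/e$ or $e^2$ in molecules. JTAC saturates at $r^*$ bursts per second, where it matches arbitrary waveforms up to $O(\log P(\log\log P)^3)$. Sharp bounds with flow, with a peak limit on burst size, or with exactly one burst in each fixed slot are not obtained here.

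## Appendix A: Proof of Lemma 2

In this appendix, $K$ denotes constants depending only on $c$. On the disc $|z-t|\le t/2$ we have $\operatorname{Re}(1/z)\ge2/(3t)$. Cauchy's estimate gives
$$|f^{(l)}(t)|/l!\le K(2/t)^lt^{-3/2}e^{-c/(3t)}\le(K(l+1))^{l+2}.$$
Thus $|\lambda^{(l)}|/l!\le S(K(l+1))^{l+2}$ everywhere, and $|\lambda^{(l)}(T+u)|/l!\le KS(2/u)^lu^{-3/2}$ for $u>0$.

Let $U=(4KS/\epsilon)^2$. For $u\ge U$, use $\lambda^-=0$ and $\lambda^+(T+u)=KSu^{-3/2}$. This part has integral $\epsilon/2$.

Let $p$ be a large constant multiple of $\log(S/\epsilon)$, rounded up. Cut the $g$ unit intervals and $[T,T+1]$ into intervals of length at most $1/(2K(p+1))$. Cut the range $1\le u\le U$ into intervals $[u,5u/4]$. This gives $O((g+1)p)$ intervals.

Rescale each interval to $[0,1]$. The Taylor polynomial of $\lambda$ of degree less than $p$ then has coefficients $O(Sp^2)$ and error $O(Sp^22^{-p})$. We need pointwise accuracy $\epsilon/(8(T+2U))$, which is at least $(S/\epsilon)^{-O(1)}$. This is reached by quantizing each coefficient with $O(p)$ nats, for a total of $O((g+1)p^3)$ nats. The quantized polynomials, shifted up and down and truncated at zero, give $\lambda^\pm$.

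Within a class, the divergence between the Poisson processes with intensities $\lambda$ and $\lambda^+$ on $\mathcal E$ is at most $\int_{\mathcal E}(\lambda^+-\lambda)\le\epsilon$. This bounds the mutual information. The last claim follows from (8) with $g=T$ and $\epsilon=1$. ∎

## Appendix B: Volume Estimates

In Appendices B and C, the quantities $T,S,k,d,b,\kappa$ are as in Lemma 3. Case (ii) is treated as JTAC with $k=N_S+1$. Put
$$N=\Big\lfloor\frac{d-1}2\Big\rfloor\le N_S,\quad d'=2N+1\in\{d-1,d\},\quad\eta=\frac1{4\sqrt{1+b}},\quad E=T\sqrt{1+b}\,\Lambda^3.$$
Since $b=O(L^2)$, we have $d\le\text{poly}$, $1/\eta=O(L)$ and $\eta d\le E$.

Identify $[0,T)$ with a circle through $\theta=2\pi t/T$. Call a real function on this circle *regular* if it is $O(\Lambda)$ in absolute value and $O(\Lambda^2)$-Lipschitz in $t$, with constants independent of $A$.

The first estimate rests on a discrepancy bound of Erdős–Turán type.

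**Lemma 4.** *For regular $v$, $1\le n\le d$ angles and $\beta\in\{1,2,4\}$,*
$$\big\langle|\Delta|^\beta e^{\sum v(\theta_i)}\big\rangle\le Z_n(\beta)\,e^{n\langle v\rangle+O(E)},\qquad\max_\theta|\Delta|\,e^{\sum v(\theta_i)}\le n^{n/2}e^{n\langle v\rangle+O(E)}.$$

*Proof.* We may assume the angles are distinct. Let $p_j=\sum_ie^{\mathrm ij\theta_i}$ and $\mathcal D=\log(n^n/|\Delta|^2)$. Hadamard's inequality gives $\mathcal D\ge0$. Put $x=e^{-1/n}$. Then $1-x\ge1/(2n)$, and $|1-xz|\ge\sqrt x\,|1-z|$ for $|z|=1$. Hence
$$\sum_{j\ge1}\frac{x^j|p_j|^2}j=-\sum_{i,l}\log\big|1-xe^{\mathrm i(\theta_i-\theta_l)}\big|\le\mathcal D+2n.$$
It follows that $\sum_{j\le n}|p_j|^2/j\le e(\mathcal D+2n)$.

Convolving $v$ with a Jackson kernel of degree at most $n$ changes $\sum_iv(\theta_i)$ by $O(T\Lambda^2)$. It preserves the mean and does not increase the modulus of any Fourier coefficient $v_j$. Also $\sum_{j\ge1}j|v_j|^2\le\|v\|_\infty\|\partial_\theta v\|_\infty=O(T\Lambda^3)$. By Cauchy–Schwarz,
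$$\sum_iv(\theta_i)-n\langle v\rangle\le O\Big(\sqrt{T\Lambda^3(\mathcal D+2n)}+T\Lambda^2\Big)\le\eta\mathcal D+O(E).$$
Consequently $|\Delta|^\beta e^{\sum v}\le n^{\eta n}|\Delta|^{\beta-2\eta}e^{n\langle v\rangle+O(E)}$.

The second claim now follows from $|\Delta|\le n^{n/2}$. For the first, (7) shows that $\log Z_n(\beta)-\frac{\beta n}2\log n$ has derivative $O(n)$ on $\frac12\le\beta\le4$. Thus $n^{\eta n}Z_n(\beta-2\eta)=Z_n(\beta)e^{O(\eta n)}$. ∎

Describe a burst train by sorted angles $\theta_i\in[0,2\pi)$ and weights $w_i=x_i/S\ge0$. Its vector $\mathbf p$ of $d$ free parameters is $(\theta,w)$ for JTAC, $w$ for CB, and $\theta$ for TB. For TB, the common weight satisfies $1-1/S\le kw_i\le1$. Define
$$\Phi(\mathbf p)=\sum_iw_i\phi(\theta_i)\in\mathbb R^{d'},\qquad\phi(\theta)=\big(1,\sqrt2\cos j\theta,\sqrt2\sin j\theta\big)_{1\le j\le N}.$$

The next lemma shows that slightly thickening the image of $\Phi$ costs little, even though $\Phi$ degenerates where bursts cluster.

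**Lemma 5.** *Let $\log q$ be regular and $P^{-2}\le\rho\le\Pi^{-2}$. Let $\Omega$ be the set of parameters with $\sum w_i\le1$ and $\sum w_iq(\theta_i)\le1$. For each half-open grid cube $Q$ of side $\rho$, let $V_Q$ be the volume of the set of points within sup-distance $\rho/\Pi$ of $\Phi(Q\cap\Omega)$. Then*
$$\log\sum_QV_Q\le\frac d2\log\frac{4\pi e\kappa}d-d\langle\log q\rangle+O(E+L).$$

*Proof.* *Step 1) From cubes to an integral.* If the angles are parameters, apply to each cube meeting $\Omega$ the map
$$\theta_i\mapsto\frac{2\pi}{2\pi+k\rho}\big(\theta_i+(i-1)\rho\big).$$
For CB, leave the cubes unchanged. The images $Q'$ are disjoint, their angles are ordered and lie in $[0,2\pi)$, and each has volume at least $\rho^d/2$. Their points are within $O(k\rho)$ of $Q$. So their union $\Omega'$ satisfies $w_i\le2$ and $\sum w_iq(\theta_i)\le1+1/d$.

Let $J$ be the Jacobian matrix of $\Phi$. For any $\mathbf p'\in Q'$, the map $\Phi$ agrees on $Q$ with an affine map of linear part $J(\mathbf p')$, up to an error $\text{poly}\cdot\rho^2\le\rho/\Pi$. With $\varepsilon=4/\Pi$, this gives $V_Q\le\rho^{d'}\Upsilon(\mathbf p')$, where
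$$\Upsilon=\operatorname{vol}\big(J[0,1]^d+\varepsilon[0,1]^{d'}\big).$$
Averaging over $Q'$ yields
$$\sum_QV_Q\le\frac2\rho\int_{\Omega'}\Upsilon.\tag{14}$$

By the volume formula for zonotopes, $\Upsilon$ is the sum of $\varepsilon^{d'-n}|\text{minor}|$ over all $n\times n$ minors of $J$, for $0\le n\le d'$. A set $C$ of $d-s$ columns has at most $d^s$ such minors. Each is bounded by the norm of the exterior product of those columns. Therefore
$$\Upsilon\le\varepsilon^{-1}\sum_C(d\varepsilon)^{d-|C|}\,\|\wedge_CJ\|.\tag{15}$$

*Step 2) Restoring missing bursts.* Replace $\phi$ by $\psi(\theta)=(e^{\mathrm ij\theta})_{-N\le j\le d-1-N}\in\mathbb C^d$. This is a unitary change of coordinates followed by the addition of at most one row, so no norm in (15) decreases.

For $\omega\in\bigwedge^{d-s}\mathbb C^d$, orthogonality of the exponentials shows that $|\omega\wedge\psi(\zeta_1)\wedge\dots\wedge\psi(\zeta_s)|^2$ has average $s!\,\|\omega\|^2$. Hence
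$$\|\omega\|\le\max_\zeta|\omega\wedge\psi(\zeta_1)\wedge\dots\wedge\psi(\zeta_s)|.\tag{16}$$
Let $I$ be the set of bursts with at least one column missing from $C$. For CB and TB, (16) gives
$$\Big\|\bigwedge_{i\notin I}\psi(\theta_i)\Big\|\le\max_{\theta_I}|\Delta(\theta)|.$$
For TB the columns are $w_i\psi'(\theta_i)$. Differentiation multiplies row $j$ by $\mathrm ij$, so the bound acquires a factor at most $k^{|I|-k}(\lfloor k/2\rfloor!)^2$.

For JTAC, the added points must be merged in pairs. Take $2s$ distinct angles $\zeta$ in increasing order, and let $\zeta'$ and $\zeta''$ be the odd and even numbered ones. We claim that
$$|\Delta(\zeta)|\le2^s|\Delta(\zeta')|^2|\Delta(\zeta'')|^2.\tag{17}$$
To see this, expand in partial fractions:
$$\prod_{i=1}^s\frac{\sin((\theta-\zeta''_i)/2)}{\sin((\theta-\zeta'_i)/2)}=g_0+\sum_{i=1}^sg_i\cot\frac{\theta-\zeta'_i}2.$$
The coefficients are real, and $g_1,\dots,g_s$ have the same sign because zeros and poles alternate. Letting $\theta\to\mathrm i\infty$ gives $g_0^2+(\sum_{i\ge1}g_i)^2=1$, so each $|g_i|\le1$. Let $\mathcal R$ be the product of all chord lengths between $\zeta'$ and $\zeta''$. Computing residues gives $\prod_{i\ge1}|g_i|=2^{-s}\mathcal R/|\Delta(\zeta')|^2$. Thus $\mathcal R\le2^s|\Delta(\zeta')|^2$, and by symmetry $\mathcal R\le2^s|\Delta(\zeta'')|^2$. Since $|\Delta(\zeta)|=\mathcal R\,|\Delta(\zeta')||\Delta(\zeta'')|$, (17) follows.

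Now let $s=|I|$ and $\omega=\bigwedge_{i\notin I}\psi(\theta_i)\wedge\psi'(\theta_i)$. Adding $2s$ points as in (16) produces a confluent Vandermonde determinant. By (17), its modulus satisfies
$$|\Delta(\theta_{I^c})|^4\,|\Delta(\zeta)|\prod_{i\notin I,\;l\le2s}|e^{\mathrm i\theta_i}-e^{\mathrm i\zeta_l}|^2\le2^s\,|\Delta(\theta_{I^c},\zeta')|^2\,|\Delta(\theta_{I^c},\zeta'')|^2.$$
Hence $\|\omega\|\le2^s\max_{\theta_I}|\Delta(\theta)|^4$. Each retained column of a burst in $I$ has norm at most poly, and $3^{|I|}$ sets $C$ give the same $I$.

Finally, $\Delta$ has degree less than $k$ in each $e^{\mathrm i\theta_i}$. Let $\langle\cdot\rangle_I$ denote the average over $\theta_I$. Bounding each coefficient of $\Delta$ by $\langle|\Delta|\rangle_I$ and applying Jensen's inequality gives $\max_{\theta_I}|\Delta|^\beta\le k^{\beta|I|}\langle|\Delta|^\beta\rangle_I$. So (15) becomes
$$\Upsilon\le\varepsilon^{-1}\sum_I(\text{poly}\cdot\varepsilon)^{|I|}\,W_I\,\langle|\Delta|^\beta\rangle_I.\tag{18}$$
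Here $(\beta,W_I)$ is $(4,\prod_{i\notin I}w_i)$ for JTAC, $(1,1)$ for CB, and $(1,k^{-k}(\lfloor k/2\rfloor!)^2)$ for TB.

*Step 3) Integration.* Write $q_i=q(\theta_i)$. For JTAC and CB, bound the indicator of $\Omega'$ by $\exp(d+1-d\sum w_iq_i)$, and integrate each weight over $[0,\infty)$. For TB, the inequality of arithmetic and geometric means gives $1\le2e\prod q_i^{-1}$ on $\Omega'$.

Since $q^{\pm1}\le\text{poly}$, each factor indexed by $i\in I$ can be given the same form as the others and moved inside $\langle\cdot\rangle_I$, at a cost of poly. The sum over $I$ then contributes $(1+\text{poly}\cdot\varepsilon)^k\le2$. Ordering the angles contributes $1/k!$. Up to an absolute constant, $\varepsilon\int_{\Omega'}\Upsilon$ is therefore at most
$$\begin{aligned}
\text{JTAC:}&\quad\frac{(2\pi)^k}{k!}\Big(\frac ed\Big)^d\Big\langle|\Delta|^4\prod q_i^{-2}\Big\rangle,\\
\text{CB:}&\quad\Big(\frac ed\Big)^d\max_\theta\,|\Delta|\prod q_i^{-1},\\
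\text{TB:}&\quad\frac{(2\pi)^k(\lfloor k/2\rfloor!)^2}{k!\,k^k}\Big\langle|\Delta|\prod q_i^{-1}\Big\rangle.
\end{aligned}$$
Apply Lemma 4, (7) and Stirling's formula. The three expressions are at most $e^{-d\langle\log q\rangle+O(E)}$ times
$$(2\pi e/d)^{d/2},\qquad(e^2/d)^{d/2},\qquad(2\pi/(ed))^{d/2},$$
respectively. Each of these equals $(4\pi e\kappa/d)^{d/2}$. Combining with (14) proves the lemma. ∎

## Appendix C: Proof of Lemma 3

We first compare Poisson and Gaussian observations. The exchange argument is the standard one for "more capable" channels [17].

**Lemma 6.** *Let $\lambda$ take finitely many values among the continuous functions on a compact interval. Suppose that $\lambda\ge\nu>0$, where $\nu$ is continuous and deterministic. Then a Poisson process with intensity $\lambda$ carries no more information about $\lambda$ than $d\tilde Y=\lambda\,dt+\sqrt\nu\,dW$, where $W$ is a standard Brownian motion.*

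*Proof.* Use dyadic bins of length $s$. In one bin, let $X$ and $\bar\nu$ be the averages of $\lambda$ and $\nu$. Condition on the observations in all other bins, of either kind.

The Poisson count adds at most $s\,\mathbb E[X\log(X/\mathbb EX)]$ nats. This is at most $s\operatorname{Var}(X)/(2\bar\nu)$, since $(x\log x)''\le1/\bar\nu$ for $x\ge\bar\nu$.

The Gaussian increment adds at least $s\operatorname{Var}(X)/(2\bar\nu)-O(s^2)$, uniformly in the conditional law of the bounded variable $X$. This follows from the identities $I'=\mathrm{mmse}/2$ and $\mathrm{mmse}'=-\mathbb E[\operatorname{Var}(X\mid\text{output})^2]$, where derivatives are in the signal-to-noise ratio [18].

Exchanging the bins one at a time loses $O(s)$ in total. Let $s\to0$. ∎

We now prove Lemma 3 in five steps.

*Step 1) Fixing the edges and the noise profile.* On $[0,T)$, let $\lambda^\circ(t)=\sum_{l\ge0}\lambda(t+lT)$. Its Fourier series is $T^{-1}\sum_j\hat f_j\hat\mu_je^{\mathrm i\omega_jt}$. We have $\lambda\le\lambda^\circ\le K_0S$, where $K_0$ depends only on $c$.

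The mass in $[0,1)$ gives $\lambda\ge\text{const}\cdot ST_0^{-5/2}$ on $[2,T]$. From (1), $|f'|=O(\Lambda^2)f$ for $t\ge c/(100\Lambda)$, and $|f'|\le L^{-40}$ for smaller $t$. Hence $|\lambda'|=O(\Lambda^2)\lambda$ on $[2,T]$.

Let $\mathcal I=[G+1,T-1]$. Let $\chi$ equal 1 on $\mathcal I$, vanish on $[0,G]$ and at $T$, and be linear in between. Define
$$u=\chi\log\frac{T\lambda}S+(1-\chi)\log(K_0T).$$
This function is regular, and $\lambda\le(S/T)e^u$ with equality on $\mathcal I$. Using $\log x\le x-1$ on $\mathcal I$, we get $\langle u\rangle\le O(G\Lambda/T)$.

Put $\sigma_j=\sqrt S/|\hat f_j|$. We split $\mathcal A$ into classes in three ways.

(a) Apply Lemma 2 with $\mathcal E=[0,\infty)\setminus\mathcal I$ and $\epsilon=\Pi^{-2}$. This gives $e^{O(L^8)}$ classes.

(b) Fix a regular function $v$ with $v\le u\le v+\eta$. The standard covering bound for Lipschitz functions [16] gives $e^{O(T\Lambda^2/\eta)}\le e^{O(E)}$ classes.

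(c) In case (ii) only, fix $\hat\mu_j$ to within $S/\Pi^2$ for every $j>N$ with $\sigma_j\le S\Pi$. Here $\sigma_{N+1}>S/\Pi\ge\Pi\sqrt S$, so by (2) there are $O(T\sqrt b\,\Lambda)$ such indices. Each costs $O(\Lambda)$ nats, which gives $e^{O(E)}$ classes.

By (8), it suffices to prove (9) within one class.

*Step 2) A linear constraint on the bursts.* Let $\tilde f(s)=f(s)e^{-s/L^4}$, which has integral $e^{-\sqrt{2c}/L^2}$. Extend $v$ periodically and put
$$q_0(t)=\int_0^\infty\tilde f(s)\,e^{-v(t+s)}\,ds.$$
Then $\log q_0$ is regular. Jensen's inequality gives $\langle\log q_0\rangle\ge-\langle v\rangle-O(\eta)$.

Let $\tilde\lambda$ be the periodization of $\mu*\tilde f$. It satisfies $\tilde\lambda\le K_0S$ and $\tilde\lambda(t)\le\lambda(t)+K_0Se^{-t/L^4}$. Use the first bound on $[0,G]$ and the second on $[G,T)$. This gives $\tilde\lambda\le(1+\eta)(S/T)e^u$, and hence
$$\frac1S\int q_0\,d\mu=\frac1S\int_0^T\tilde\lambda\,e^{-v}\,dt\le1+O(\eta).$$

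We will also use the following consequence of (2), valid for $0\le j_0\le\text{poly}$ and $s\in\{1,2\}$:
$$\sum_{j\ge j_0}(1+j)^2|\hat f_j|^s\le\text{poly}\cdot|\hat f_{j_0}|^s.\tag{19}$$

In case (i), let $\mathbf p$ be the parameters of $\mu$, padded with zero weights if necessary. In case (ii), use Carathéodory's theorem on trigonometric moments: some nonnegative measure $\mu'$ with at most $N+1$ atoms has $\hat\mu'_j=\hat\mu_j$ for $|j|\le N$. Let $\mathbf p$ be the parameters of $\mu'$. The $j$th Fourier coefficient of $q_0$ has modulus at most $\text{poly}\cdot|\hat f_j|$, and $|\hat f_{N+1}|<1/\Pi$. By (19), $S^{-1}|\int q_0\,d(\mu-\mu')|\le\eta$.

In both cases, dividing $q_0$ by a constant $1+O(\eta)$ gives a function $q$ such that $\mathbf p$ lies in the set $\Omega$ of Lemma 5, and
$$-d\langle\log q\rangle\le d\langle v\rangle+O(E).\tag{20}$$
The vector $X=S\Phi(\mathbf p)$ is $(\hat\mu_j)_{|j|\le N}$ written in real orthonormal coordinates.

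*Step 3) A Gaussian channel.* By (a), the arrivals in $\mathcal E$ carry at most one nat. Put $\nu=(S/T)e^v$, so that $\nu\le\lambda$ on $\mathcal I$. By Lemma 6, we may replace the arrivals in $\mathcal I$ by $d\tilde Y=\lambda\,dt+\sqrt\nu\,dW$. Observing $\tilde Y$ on all of $[0,T)$ can only add information. Thus $I(\mu;Y)\le I(\mu;\tilde Y)+1$.

*Step 4) Reduction to $d'$ coordinates.* Put $\rho=\sigma_N/(S\Pi)$. Since $\sqrt S\le\sigma_N\le S/\Pi$, this value is allowed in Lemma 5. Call a frequency $j$ *low* if $\sigma_j\le\sigma_N/\Pi^3$, *high* if $|j|>N$, and *medium* otherwise. By (2), there are $O(T\sqrt b\,\Lambda+1)$ medium frequencies.

Give the receiver the grid cube $Q$ containing $\mathbf p$. Also give it each medium coordinate of $X$ plus independent noise uniform on $[0,\sigma_N/\Pi^4]$. It can then estimate $\hat\mu_j$ with the following errors $\epsilon_j$.

- For medium $j$, $|\epsilon_j|\le\sigma_j/\Pi$.
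- For high $j$ in case (i), the cube gives $|\epsilon_j|\le S\rho(k+|j|)=\sigma_N(k+|j|)/\Pi$.
- For high $j$ in case (ii), (c) gives $|\epsilon_j|\le\sigma_j/\Pi$ when $\sigma_j\le S\Pi$. Otherwise the estimate zero gives $|\epsilon_j|\le S$.

By (19), the sum of $|\epsilon_j|^2/\sigma_j^2$ over medium and high $j$ is at most $\text{poly}/\Pi^2$. By (a), the function $\lambda^\circ-\lambda$ is known within $\Pi^{-2}$ in $L^1[0,T)$. It is therefore known with squared $L^2$ error at most $K_0S/\Pi^2$.

Let $\lambda_{\rm low}$ be the low frequency part of $\lambda^\circ$. We have shown that the side information determines $\lambda-\lambda_{\rm low}$ with squared $L^2$ error at most $S\cdot\text{poly}/\Pi^2$.

Write $\tilde Y=\tilde Y_1+\tilde Y_2$ with independent noises, and reveal both terms. The first has signal $\lambda_{\rm low}$ and noise intensity $(1-\frac1{2d})\nu$. The second has signal $\lambda-\lambda_{\rm low}$ and noise intensity $\nu/(2d)\ge S/\text{poly}$. By the Gaussian divergence formula, $\tilde Y_2$ adds at most $\text{poly}/\Pi^2\le1$ nat.

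A sufficient statistic for $\tilde Y_1$ is the vector of low coordinates of $X$ plus Gaussian noise. Let $Z\in\mathbb R^{d'}$ consist of this noise and the uniform noises above. It is independent of $\mu$, and
$$I(\mu;Y)\le I(\mu;Q,X+Z)+2=H(Q)+h(X+Z\mid Q)-h(Z)+2.\tag{21}$$

*Step 5) The entropies.* The inverse covariance of the Gaussian part of $Z$ is the quadratic form
$$\Big(1-\frac1{2d}\Big)^{-1}\Big\langle e^{-v}\Big|\sum_{j\text{ low}}\frac{\hat f_j\hat\mu_j}{\sqrt S}\,e^{\mathrm ij\theta}\Big|^2\Big\rangle.\tag{22}$$
Suppose there are $n\ge1$ low coordinates; if there are none, this part is absent. The determinant of (22) is at most $2\prod_{j\text{ low}}\sigma_j^{-2}$ times the $n\times n$ Toeplitz determinant of $e^{-v}$. By Heine's identity, the latter equals $\langle|\Delta|^2e^{-\sum v(\theta_i)}\rangle/n!$. Since $Z_n(2)=n!$, Lemma 4 bounds it by $e^{-n\langle v\rangle+O(E)}$.

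Each medium coordinate of $Z$ has entropy $\log\sigma_j+O(\Lambda)$. Consequently
$$h(Z)\ge\sum_{|j|\le N}\frac12\log\big(2\pi e\,\sigma_j^2\,e^{\langle v\rangle}\big)-O(E).\tag{23}$$

Put $\ell=S\rho/\Pi=\sigma_N/\Pi^2$. By (22), each low coordinate of $Z$ has variance at most $\text{poly}\cdot\sigma_j^2\le\text{poly}\cdot\ell^2/\Pi^2$. Let $\Xi$ be the nearest integer vector to $Z/\ell$. Then $\mathbb E\|\Xi\|_1\le\text{poly}/\Pi$, so $H(\Xi)\le1$. The vector $X+Z-\ell\,\Xi$ lies within sup-distance $\ell$ of $S\Phi(Q\cap\Omega)$. Therefore
$$H(Q)+h(X+Z\mid Q)\le1+H(Q)+\mathbb E\log(S^{d'}V_Q)\le1+d'\log S+\log\sum_QV_Q.$$

Insert this bound, Lemma 5, (20) and (23) into (21). Replacing $d'$ by $d$ costs $O(L)$, and we obtain
$$I(\mu;Y)\le\frac d2\log\frac{2\kappa S}d+\sum_{|j|\le N}\log|\hat f_j|+\frac d2\langle v\rangle+O(E+L).$$
Since $d=2Tb$ and $|N-Tb|\le1$, (2) shows that the first two terms equal $TR_\kappa(S/T,b)+O(L)$. By Step 1, $\frac d2\langle v\rangle\le O(bG\Lambda)=O(L^8)$. This proves (9). ∎
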